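# Walk-Summable Gauss-Markov Random Fields with Vector States: The Threshold on Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

A scalar Gauss-Markov random field is walk-summable exactly when its absolute partial correlation matrix has spectral radius below one. This note extends that characterization to fields with vector states. The growth rate $\omega$ of the absolute walk-sums is shown to satisfy $\nu\le\omega\le14\sqrt\Gamma\,\nu$. Here $\nu$ is the value of a semidefinite program, and $\Gamma$ is an effective degree computed greedily from the graph, the state dimensions and the interaction ranks. The factor $\sqrt\Gamma$ is optimal up to an absolute constant for *every* graph and *every* choice of dimensions and ranks. The resulting thresholds are evaluated for (i) graphs of constant degree, (ii) biregular bipartite graphs, (iii) trees and planar graphs, and (iv) arbitrary graphs with unrestricted dimensions. It is also shown that no exact algebraic criterion exists, even on four sites.

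## 1 Introduction

Let $\mathcal G=(\mathcal S,\mathcal I)$ be a finite simple graph with at least one edge, and attach a state $x_s\in\mathbb R^{d_s}$ to each site. A Gauss-Markov random field (GMRF) on $\mathcal G$ has density

$$p(x)\propto\exp\{-\tfrac12x'Jx+h'x\},$$

where the blocks $J_{st}$ between distinct non-adjacent sites vanish. The field is *regular* when $J\succ0$. We write $\varrho$ for spectral radius and $\|\cdot\|$ for Euclidean or operator norm. Also, $\varrho(\mathcal G)$ is the spectral radius of the adjacency matrix and $d_{\max}=\max_sd_s$. Sums over $(s,t)$ run over ordered pairs of neighbors.

**Definition 1** *The* partial correlation matrix *is $R=I-D^{-1/2}JD^{-1/2}$, where $D\succ0$ is the block diagonal of $J$.*

**Definition 2** *A* format *consists of the graph $\mathcal G$, the dimensions $d_s$, and an integer $1\le k_{st}=k_{ts}\le\min(d_s,d_t)$ for each edge. A symmetric block matrix $R$ has this format if its blocks vanish off the edges and $\operatorname{rank}R_{st}\le k_{st}$.*

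The choice $k_{st}=\min(d_s,d_t)$ leaves the ranks unrestricted.

A field is *pairwise normalizable* if $J$ is a sum of positive definite terms, one on each site and one on each edge. The next definition measures the margin by which this holds.

**Definition 3** *A* factorization *of $R$ is a family of matrices with $R_{st}=A_{st}A_{ts}'$ on every edge. Its* load *is $\max_s\|\sum_tA_{st}A_{st}'\|$. The* pairwise radius *$\nu(R)$ is the infimum of the loads.*

The following facts are standard; compare the block factor-width-two matrices of [ZSP19].

**Proposition 1** *The pairwise radius is the value of the semidefinite program*

$$\min\Big\{\tau:\ \begin{pmatrix}X_{st}&R_{st}\\R_{ts}&X_{ts}\end{pmatrix}\succeq0\text{ on each edge},\ \ \sum_tX_{st}\preceq\tau I\text{ at each site}\Big\}.\tag{1}$$

*It is attained by a factorization in which $A_{st}$ has $k_{st}$ columns. Moreover $\varrho(R)\le\nu(R)$, and the field is pairwise normalizable if and only if $\nu(R)<1$.*

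*Proof.* A factorization gives the feasible point $X_{st}=A_{st}A_{st}'$. Conversely, square roots of the edge matrices in (1) give a factorization. The minimum exists by compactness.

To reduce the number of columns in $R_{st}=AB'$, let $\Pi$ project onto the row space of $B$. Let the columns of $V$ be an orthonormal basis of the row space of $A\Pi$. Then $R_{st}=(AV)(BV)'$ uses $\operatorname{rank}R_{st}$ columns and does not increase the load. Pad with zero columns.

Next, $|x'Rx|\le\sum_{(s,t)}\|A_{st}'x_s\|\|A_{ts}'x_t\|\le\nu\|x\|^2$. Finally, negating the off-diagonal blocks of an edge matrix preserves its eigenvalues. So a pairwise decomposition of $I-R$ is feasible in (1) with $\tau<1$. The converse follows by adding a small multiple of $I$ to each edge matrix. □

For scalar fields, Johnson [Joh02, Proposition 2] proved that walk-summability is equivalent to $\varrho(\bar R)<1$, where $\bar R$ is the entrywise absolute value. Malioutov, Johnson and Willsky [MJW06] proved equivalence with pairwise normalizability. Ruozzi and Tatikonda [RT13] proved equivalence with regularity of all graph covers.

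For vector states, Malioutov [Mal08] introduced walk-summability and considered its relation to pairwise normalizability. The usual sufficient condition is the *norm test* $\varrho([\|R_{st}\|])<1$; see [Mal08] and, for function-valued states, [RA26]. Kamper, Steel and du Preez [KSP20] use a *preconditioned test*, which applies the scalar criterion after a change of basis at each site. Watanabe [Wat26] shows that this test is strictly stronger than a cone condition which he uses to study uniqueness of belief propagation fixed points.

This note gives a two-sided criterion and determines the order of its accuracy on every format. On every format, its worst-case loss is at most a constant times the square root of the worst-case loss of the norm test.

## 2 Characterization of Walk-Summable Vector GMRFs

This section states the main result, proves its three parts in turn, and then explains why an exact finite test is not available.

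### 2.1 Walk Sums

For a walk $w=(w_0,\dots,w_l)$, put $R(w)=R_{w_0w_1}\cdots R_{w_{l-1}w_l}$, with $R(w)=I$ when $l=0$. Let $a_l$ be the sum of $\|R(w)\|$ over all walks of length $l$.

**Definition 4** *The field is* walk-summable *if $\sum_la_l<\infty$. Its* walk radius *is $\omega(R)=\lim_la_l^{1/l}$.*

Since $a_{l+m}\le a_la_m$, the limit exists and $a_l\ge\omega^l$. Hence

$$\text{Walk Summable}\iff\omega(R)<1.$$

The walk radius is an instance of the 1-radius of a family of matrices [Pro97]. Both $\omega$ and $\nu$ are homogeneous of degree one in $R$. Their ratio is governed by the following combinatorial quantity.

**Definition 5** *A* weighting *assigns integers $0\le r_{st}=r_{ts}\le k_{st}$, not all zero, to the edges. Put $m_s(r)=\min(d_s,\sum_tr_{st})$. The* effective degree *of the format is*

$$\Gamma=\max_r\ \min_{\langle st\rangle:\,r_{st}>0}\frac{\sqrt{m_s(r)\,m_t(r)}}{r_{st}}.\tag{2}$$

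Our main result can now be stated.

**Proposition 2** *There is an absolute constant $c>0$ such that the following hold for every format.*

*(i) Every $R$ of this format satisfies $\nu(R)\le\omega(R)$.*

*(ii) Every $R$ of this format satisfies*

$$\omega(R)\le\min\Big\{14\sqrt\Gamma,\ \sqrt{d_{\max}},\ \sqrt{\varrho(\mathcal G)}\Big\}\,\nu(R).$$

*(iii) Some nonzero $R$ of this format satisfies $\omega(R)\ge c\sqrt\Gamma\,\nu(R)$.*

In particular,

$$\nu(R)<\frac1{14\sqrt\Gamma}\ \Longrightarrow\ \text{Walk Summable}\ \Longrightarrow\ \nu(R)<1.\tag{3}$$

Whenever $c\sqrt\Gamma>1$, rescaling the matrix in (iii) gives a regular field with $\nu=1/(c\sqrt\Gamma)$ which is not walk-summable. Thus the level of $\nu$ that guarantees walk-summability has order exactly $\Gamma^{-1/2}$.

For scalar fields $a_l=\mathbf 1'\bar R^l\mathbf 1$, and parts (i) and (ii) give $\nu=\omega=\varrho(\bar R)$. The scalar characterizations of [Joh02, MJW06] are therefore recovered with no loss in the constant.

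### 2.2 Twisted Walk Sums

The scalar arguments of [Joh02, RT13] flip the signs of interactions. Here the signs are replaced by matrix contractions.

*Proof of Proposition 2(i).* Apply the minimax theorem [Sio58] to (1). This gives

$$\nu=\sup_Y\inf_X\sum_{(s,t)}\operatorname{tr}(Y_sX_{st}),$$

where $Y_s\succeq0$, $\sum_s\operatorname{tr}Y_s=1$, and $X$ obeys the edge constraints.

Fix $Y$ and $\epsilon>0$, and put $Z_s=(Y_s+\epsilon I)^{1/2}$. On each edge take a thin singular value decomposition $Z_sR_{st}Z_t=U\Sigma V'$, and set

$$A_{st}=Z_s^{-1}U\Sigma^{1/2},\qquad A_{ts}=Z_t^{-1}V\Sigma^{1/2},\qquad C_{st}=UV'=C_{ts}'.$$

Then $X_{st}=A_{st}A_{st}'$ obeys the edge constraints, and

$$\operatorname{tr}(Y_sX_{st})\le\operatorname{tr}\Sigma=\operatorname{tr}(Z_sR_{st}Z_tC_{ts}).$$

On families of matrices $W_s\in\mathbb R^{d_s\times d_s}$, define $(\mathcal TW)_s=\sum_tR_{st}W_tC_{ts}$. This operator is self-adjoint for the trace inner product. Its $l$-th power has one term for each walk of length $l$. That term has norm at most $\|R(w)\|$, because the $C_{st}$ are contractions. So $\|\mathcal T\|^l=\|\mathcal T^l\|\le a_l$, which gives $\|\mathcal T\|\le\omega$. Therefore

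$$\sum_{(s,t)}\operatorname{tr}(Y_sX_{st})\le\langle Z,\mathcal TZ\rangle\le\omega\Big(1+\epsilon\sum_sd_s\Big).$$

Let $\epsilon\to0$ and take the supremum over $Y$. □

### 2.3 Packets of Walks

We turn to part (ii). By homogeneity we may assume $\nu=1$. Throughout this subsection, fix a factorization with

$$A_{st}\in\mathbb R^{d_s\times k_{st}},\qquad\sum_tA_{st}A_{st}'\preceq I.\tag{4}$$

The last two bounds in (ii) are elementary.

**Lemma 1** *Under (4), $\omega^2\le\min\{d_{\max},\varrho(\mathcal G)\}$.*

*Proof.* Ignore edges with $R_{st}=0$. Put $\beta_{st}=\|A_{st}\|^2$, and let $\beta(w)$ be the product of these numbers along $w$. For $y\in\mathbb R^{d_t}$,

$$\sum_s\|R_{st}y\|^2/\beta_{st}\le\sum_s\|A_{ts}'y\|^2\le\|y\|^2.$$

Iterating gives $\sum_w\|R(w)y\|^2/\beta(w)\le\|y\|^2$, summed over walks of length $l$ ending at $t$. By Cauchy-Schwarz, $\sum_w\|R(w)y\|\le(\sum_w\beta(w))^{1/2}\|y\|$. Hence $\omega^2\le\varrho(\beta)$. By (4), the entries of $\beta$ are at most one and its $s$-th row sum is at most $d_s$. □

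The bound by $\Gamma$ requires us to track how many dimensions the walk-products occupy on each edge. We first assign levels to those dimensions, using a variant of the smallest-last ordering of Matula and Beck [MB83].

**Lemma 2** *There are integer levels $L_{st}(j)\ge0$, for each $(s,t)$ and $1\le j\le k_{st}$, such that:*

*(a) $L_{st}(j)$ is nondecreasing in $j$;*

*(b) $4^{L_{st}(j)+L_{ts}(j)}\le\Gamma j$;*

*(c) the sets $I_{sp}=\{(t,j):L_{st}(j)=p\}$ satisfy $\min(d_s,|I_{sp}|)\le16^{p+1}$.*

*Proof.* Begin with $r=k$. While $r\ne0$, choose an edge $\langle st\rangle$ attaining the inner minimum in (2). With $j=r_{st}$, record

$$L_{st}(j)=\lfloor\log_{16}m_s(r)\rfloor,\qquad L_{ts}(j)=\lfloor\log_{16}m_t(r)\rfloor,$$

and then decrease $r_{st}$ by one.

The numbers $m_s(r)$ never increase, which gives (a). Each chosen ratio is at most $\Gamma$, which gives (b). For (c), suppose $d_s\ge16^{p+1}$. A pair can receive level $p$ at $s$ only while $\sum_tr_{st}<16^{p+1}$, and this total drops by one with each such pair. □

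The same procedure computes $\Gamma$, as the largest of the chosen ratios. Indeed, let $r^*$ attain (2), and consider the first step that takes a coordinate of $r$ below $r^*$. Just before it, $r\ge r^*$ with equality on the chosen edge, so the chosen ratio is at least $\Gamma$.

**Definition 6** *A* packet *is a finite family of vectors $x_i\in\mathbb R^k$ with weights $q_i>0$. Its* weight *is $q=\sum_iq_i$ and its* matrix *is $S=\sum_ix_ix_i'/q_i$. Its* profile *is $z(j)=\sqrt{q\,\lambda_j(S)}$, where $\lambda_1\ge\dots\ge\lambda_k$ are the eigenvalues.*

Multiplying all weights by one constant leaves the profile unchanged. When packets are merged, their weights add and their matrices add. By Cauchy-Schwarz,

$$\sum_i\|x_i\|\le\sqrt{q\operatorname{tr}S}\le\sum_jz(j).\tag{5}$$

Say that a family of vectors $\mathcal Y$ *dominates* a family $\mathcal X$ if $\sum_{x\in\mathcal X}f(x)\le\sum_{y\in\mathcal Y}f(y)$ for every seminorm $f$. Families are counted with multiplicity. Domination is transitive and is preserved by unions and linear maps. Splitting each vector of a family into summands produces a dominating family.

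**Definition 7** *A* configuration *assigns to each $(s,t)$ finitely many packets in $\mathbb R^{k_{st}}$, regarded as arriving at $s$ from $t$. Let $z_{st}$ be the sum of their profiles. The* energy *of the configuration is*

$$E=\sum_{(s,t)}\sum_j4^{-L_{ts}(j)}z_{st}(j)^2.$$

Note that the energy uses the levels of the sending site. The next lemma is the key step. Its splitting into geometric scales follows a familiar pattern from real interpolation [BL76].

**Lemma 3** *Let a configuration have energy $E$, and let $\mathcal Y_{st}$ be the family of all its vectors on $(s,t)$. Then there is a configuration of energy at most $192\,\Gamma E$ whose vectors on each $(u,s)$ dominate $\bigcup_tA_{su}'A_{st}\mathcal Y_{st}$.*

*Proof.* Fix a site $s$. For a neighbor $t$ and a level $p$, let $B_{tp}=\{j:L_{st}(j)=p\}$. Put $\zeta_{tp}=z_{st}(\min B_{tp})$, with $\zeta_{tp}=0$ if $B_{tp}$ is empty, and put

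$$Z_p^2=\sum_t\zeta_{tp}^2.$$

*Splitting.* Take a packet $\alpha$ on $(s,t)$, with profile $z_\alpha$, and an ordered orthonormal eigenbasis of its matrix. For each nonempty $B_{tp}$, project its vectors onto the span of the eigenvectors indexed by $B_{tp}$, keeping the weights. Each original vector is the sum of its projections.

The piece at level $p$ has a matrix of rank at most $|B_{tp}|$. Its weight times the norm of its matrix equals $\zeta_{\alpha p}^2$, where $\zeta_{\alpha p}=z_\alpha(\min B_{tp})$. Pieces with $\zeta_{\alpha p}=0$ contain only zero vectors and are discarded. By definition, $\sum_\alpha\zeta_{\alpha p}=\zeta_{tp}$.

*Merging.* Rescale the weights of each piece to have total $\zeta_{\alpha p}\zeta_{tp}$. Its matrix then has norm $\zeta_{\alpha p}/\zeta_{tp}$. Merging over $\alpha$ gives a packet of weight $\zeta_{tp}^2$ whose matrix satisfies

$$S_{tp}\preceq I,\qquad\operatorname{tr}S_{tp}\le|B_{tp}|.$$

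Now apply $A_{st}$ to its vectors and merge over $t$. This gives a packet in $\mathbb R^{d_s}$ of weight $Z_p^2$ and matrix $T_p=\sum_tA_{st}S_{tp}A_{st}'$. (An empty packet has weight and matrix zero.) By (4) and Lemma 2(c),

$$T_p\preceq I,\qquad\operatorname{tr}T_p\le\min(d_s,|I_{sp}|)\le16^{p+1}.\tag{6}$$

*Sending.* On $(u,s)$, place the images under $A_{su}'$ of these packets, one for each $p$. They have the required domination property. Their profiles are $Z_p\,y_p(u,j)$, where

$$y_p(u,j)^2=\lambda_j(A_{su}'T_pA_{su}).$$

By (4) and (6), each $y_p(u,j)$ is at most one, and $\sum_{u,j}y_p(u,j)^2\le\operatorname{tr}T_p$. Using Lemma 2(c) again, for every level $n$ we obtain

$$\sum_{(u,j)\in I_{sn}}y_p(u,j)^2\le\min\{|I_{sn}|,\,d_s,\,16^{p+1}\}\le16^{1+\min(n,p)}.$$

Apply the triangle inequality in $\ell^2(I_{sn})$. The energy sent from $s$ is at most

$$\sum_n4^{-n}\Big(\sum_p4^{1+\min(n,p)}Z_p\Big)^2=16\sum_n\Big(\sum_p2^{-|n-p|}\,2^pZ_p\Big)^2\le144\sum_p4^pZ_p^2.\tag{7}$$

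The last step is Young's convolution inequality, with $\sum_{i\in\mathbb Z}2^{-|i|}=3$.

*Comparing with the old energy.* We claim that for each neighbor $t$,

$$\sum_p4^p\zeta_{tp}^2\le\frac43\,\Gamma\sum_j4^{-L_{ts}(j)}z_{st}(j)^2.\tag{8}$$

Both sides are linear in the sequence $z_{st}(j)^2$, which is nonnegative and nonincreasing. So it suffices to check the indicator of $\{1,\dots,K\}$. For that sequence, Lemma 2(a) and (b) bound the left side by

$$\sum_{p\le L_{st}(K)}4^p\le\frac43\,4^{L_{st}(K)}\le\frac43\,\Gamma K\,4^{-L_{ts}(K)}\le\frac43\,\Gamma\sum_{j\le K}4^{-L_{ts}(j)}.$$

This proves (8). Insert it into (7) and sum over $s$. □

*Proof of Proposition 2(ii).* Fix a vector $v=(v_s)$. Let $\mathcal X^l_{st}$ be the family of vectors $A_{ts}'R(w)v_{w_l}$, indexed by the walks of length $l$ starting at $t$. Then

$$\mathcal X_{us}^{l+1}=\bigcup_tA_{su}'A_{st}\mathcal X_{st}^l.$$

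Regard each singleton $\mathcal X^0_{st}$ as a packet. By Lemma 3 and induction, the families $\mathcal X_{st}^l$ are dominated by a configuration of energy at most $(192\Gamma)^lE_0$. Using $\|A_{st}\|\le1$, then (5), then Cauchy-Schwarz,

$$\sum_{w\text{ of length }l+1}\|R(w)v_{w_{l+1}}\|\le\sum_{(s,t)}\sum_{x\in\mathcal X_{st}^l}\|x\|\le C(192\Gamma)^{l/2},$$

with $C$ independent of $l$. Summing over the coordinate vectors $v$ bounds $a_{l+1}$. Hence $\omega\le\sqrt{192\Gamma}<14\sqrt\Gamma$. Lemma 1 supplies the other two bounds. □

### 2.4 Extremal Fields

The matching construction uses Kashin's theorem ([Kas77]; see also [Bal97, Lecture 4]). It states that there is an absolute constant $\kappa\in(0,1]$ such that, for every $n$, some orthogonal $n\times n$ matrix $O_n$ satisfies

$$\|y\|_1+\|O_n'y\|_1\ge\kappa\sqrt n\,\|y\|\qquad\text{for all }y\in\mathbb R^n.\tag{9}$$

*Proof of Proposition 2(iii).* Let $r^*$ attain (2). We set $R=0$ outside the support of $r^*$ and consider only the sites meeting that support. Round each positive $r^*_{st}$ down to a power of two $r_{st}$, and put $N_s=\sum_tr_{st}$.

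Call $s$ *unbalanced* if some $r_{st}$ exceeds $N_s/2$, and in that case put $n_s=r_{st}$. Otherwise let $n_s$ be the largest power of two not exceeding $\min(d_s,N_s/2)$. In both cases $n_s$ is a power of two, and

$$\max_tr_{st}\le n_s\le\min(d_s,N_s),\qquad n_s\ge\tfrac14\min(d_s,N_s)\ge\tfrac18m_s(r^*).$$

Consequently,

$$\sqrt{n_sn_t}\ge\Gamma r_{st}/8.\tag{10}$$

We use only the first $n_s$ coordinates at $s$. Put $b_s=\lceil N_s/n_s\rceil$, and list the columns of the $b_s$ matrices $I,O_{n_s},I,O_{n_s},\dots$. Go through the neighbors $t$ in order of decreasing $r_{st}$, and let $U_{st}$ consist of the next $r_{st}$ columns of the list. The sizes are nonincreasing powers of two dividing $n_s$, so no $U_{st}$ straddles two bases. Each $U_{st}$ therefore has orthonormal columns. Define

$$A_{st}=b_s^{-1/2}U_{st},\qquad R_{st}=A_{st}A_{ts}'.$$

Then $R$ is nonzero, has the given format, and satisfies $\nu(R)\le1$.

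We claim that for $y\in\mathbb R^{n_s}$,

$$\sum_t\sqrt{r_{st}}\,\|U_{st}'y\|\ge\frac\kappa4\,b_s\sqrt{n_s}\,\|y\|.\tag{11}$$

At an unbalanced site $b_s\le2$, and the largest edge alone contributes $\sqrt{n_s}\|y\|$. At any other site, $f=\lfloor N_s/n_s\rfloor\ge2$ bases are used completely. They include $\lfloor f/2\rfloor\ge b_s/4$ pairs $(I,O_{n_s})$. Since $\sqrt{r_{st}}\|U_{st}'y\|\ge\|U_{st}'y\|_1$, the claim follows from (9).

Now put $\phi_s=b_s^{1/2}n_s^{1/4}$. By (10) and (11),

$$\begin{aligned}\sum_t\phi_t\|R_{ts}y\|&=b_s^{-1/2}\sum_tn_t^{1/4}\|U_{st}'y\|\\&\ge\sqrt{\Gamma/8}\;b_s^{-1/2}n_s^{-1/4}\sum_t\sqrt{r_{st}}\,\|U_{st}'y\|\ \ge\ \frac\kappa{12}\sqrt\Gamma\,\phi_s\|y\|.\end{aligned}$$

Iterating this inequality along walks gives $\omega\ge\kappa\sqrt\Gamma/12$. So we may take $c=\kappa/12$. □

### 2.5 Single-Revisit Sums and Exact Tests

One might hope to replace (3) by an exact eigenvalue condition. The next result rules out any finite system of polynomial or semidefinite inequalities in the entries of $R$, even with absolute values and auxiliary variables. It is analogous to Kozyakin's theorem on the joint spectral radius [Koz90].

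**Proposition 3** *There is a format with four sites and $d_{\max}=2$ whose walk-summable matrices do not form a semialgebraic set.*

*Proof.* Take a triangle of two-dimensional sites with $R_{12}=R_{23}=I/4$ and $R_{31}=Q_\theta/4$, where $Q_\theta$ is rotation by $\theta$. Attach a scalar site $0$ by $R_{10}=(b,0)'$.

A closed walk at site 1 within the triangle, of length $l$ and winding number $n$, has product $4^{-l}Q_{n\theta}$. Let $c_n$ be the sum of $4^{-l}$ over the walks with winding number $n$. Then $0<c_n\le2\cdot8^{-|n|}$. The walks which leave site 0 and stop at their first return have absolute sum $b^2F(\theta)$, where

$$F(\theta)=\sum_{n\in\mathbb Z}c_n|\cos n\theta|.$$

Site 0 is scalar, so its closed walks have absolute sum $\sum_m(b^2F)^m$, as in [Joh02, Section 2.3]. Walks avoiding site 0 have finite absolute sum. Cutting the other walks at their first and last visits to 0 shows that the field is walk-summable exactly when $b^2F(\theta)<1$.

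Since $\sum|n|c_n<\infty$, one-sided derivatives of $F$ may be taken term by term. Every term has a nonnegative jump in its derivative, and the $n$-th has a positive jump at $\pi/(2n)$. Thus $F$ has infinitely many corners.

The entries of $Q_\theta$ are rational in $u=\tan(\theta/2)$. If the walk-summable set were semialgebraic, its boundary $b=F^{-1/2}$ would be a semialgebraic function of $u$. Such a function is differentiable outside a finite set [BCR98], a contradiction. □

## 3 Subclasses of Walk-Summable Vector GMRFs

We now evaluate the threshold for several classes and compare it with the earlier tests.

**Proposition 4** *Put $\delta_s=\min(d_s,\deg s)$.*

*(i) $\min_{\langle st\rangle}\sqrt{\delta_s\delta_t}\le\Gamma\le\max_{\langle st\rangle}\sqrt{\delta_s\delta_t}$.*

*(ii) If every subgraph of $\mathcal G$ has a vertex of degree at most $a$, then $\Gamma\le\sqrt{a\,d_{\max}}$.*

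*(iii) The supremum of $\Gamma$ over all formats on $\mathcal G$ is $\varrho(\mathcal G)$.*

*Proof.* (i) The lower bound comes from $r\equiv1$. For any weighting, a heaviest edge $\langle st\rangle$ satisfies $m_s\le\delta_sr_{st}$ and $m_t\le\delta_tr_{st}$.

(ii) In the support of $r$, choose a site $s$ of degree between 1 and $a$, and its heaviest edge $\langle st\rangle$. Then $m_sm_t\le a\,r_{st}d_{\max}\le a\,d_{\max}r_{st}^2$.

(iii) For an optimal $r$, put $v_s=(\sum_tr_{st})^{1/2}$. Then $v_sv_t\ge\Gamma r_{st}$ on every edge. So $\sum_{(s,t)}v_sv_t\ge\Gamma\|v\|^2$, which gives $\Gamma\le\varrho(\mathcal G)$.

Conversely, let $v$ be a nonnegative Perron vector of $\mathcal G$, and take $r_{st}=\lfloor Mv_sv_t\rfloor$ with dimensions and ranks large enough. As $M\to\infty$, every ratio in (2) tends to $\varrho(\mathcal G)$. □

**Corollary 4.1** *Up to absolute constants, the largest $\tau$ for which $\nu<\tau$ guarantees walk-summability is as follows.*

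| Class | Threshold |
|---|---|
| Any given graph with all degrees $\Delta$, dimension $d$ | $\min(d,\Delta)^{-1/2}$ |
| Any given bipartite graph with degrees $\Delta_1,\Delta_2$ and dimensions $d_1,d_2$ on its two sides | $(\min(d_1,\Delta_1)\min(d_2,\Delta_2))^{-1/4}$ |
| All trees, or all planar graphs, dimension $d$ | $d^{-1/4}$ |
| Any given graph, all dimensions | $\varrho(\mathcal G)^{-1/2}$ |

*Proof.* Combine Propositions 2 and 4. For trees take $a=1$, and for planar graphs take $a=5$. A star with $d$ leaves has $\Gamma=\sqrt d$. □

On trees the semidefinite program reduces to an eigenvalue.

**Proposition 5** *If $\mathcal G$ is singly-connected, then $\nu(R)=\varrho(R)$, and so*

$$\varrho(R)\le\omega(R)\le14\,d_{\max}^{1/4}\,\varrho(R).$$

*With $d_{\max}=2$ there are already pairwise normalizable fields on trees which are not walk-summable.*

*Proof.* Root each component and take $\tau>\varrho(R)$. Eliminating $\tau I-R\succ0$ from the leaves gives pivots

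$$K_s=\tau I-\sum_tR_{st}K_t^{-1}R_{ts}\succ0,$$

where $t$ runs over the children of $s$. The factorization $A_{ts}=K_t^{1/2}$, $A_{st}=R_{st}K_t^{-1/2}$ has load at most $\tau$. With Proposition 1, this gives $\nu=\varrho(R)$.

For the last claim, join a two-dimensional center to three scalar leaves by $R_{0i}=bu_i$, where $b>0$ and the $u_i$ are unit vectors at mutual angles of $120^\circ$. Then $\nu^2=3b^2/2$. The matrix $[|u_i'u_j|]$ has row sums 2, so $\omega^2=2b^2$. Take $1/2\le b^2<2/3$. □

By Proposition 2, the bound $14\sqrt\Gamma\,\nu$ overestimates $\omega$ by a factor of at most $14\sqrt\Gamma$. The earlier tests can lose a factor of order $\Gamma$.

**Proposition 6** *(i) Every format has a nonzero $R$ with $\varrho([\|R_{st}\|])\ge(\Gamma/16)\,\omega(R)$.*

*(ii) For each $d$ there is a family of fields with $d_{\max}=d$, indexed by $b>0$, which (3) certifies for all $b<d^{-1/4}/14$. Both the norm test and the preconditioned test fail on it once $b\ge\sqrt{3/d}$.*

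*Proof.* (i) Repeat the construction of Section 2.4 with $I$ in place of $O_{n_s}$. Then $R$ is entrywise nonnegative, so $a_l\le\mathbf 1'R^l\mathbf 1$ and $\omega\le\varrho(R)\le1$. On the support, $\|R_{st}\|=(b_sb_t)^{-1/2}$. Put $v_s=\sqrt{b_sn_s}$, so that $v_s^2\le2N_s$. By (10),

$$\sum_{(s,t)}\|R_{st}\|v_sv_t\ge\frac\Gamma8\sum_sN_s\ge\frac\Gamma{16}\|v\|^2.$$

(ii) Join a $d$-dimensional center to one scalar leaf for each $\varepsilon\in\{\pm1\}^d$, with $R_{0\varepsilon}=b\,2^{-d/2}\varepsilon$. Then $\nu=\varrho(R)=b$ and $\Gamma=\sqrt d$, while $\varrho([\|R_{st}\|])=b\sqrt d$.

For the preconditioned test, we may rescale the new basis at the center to unit vectors $v_1,\dots,v_d$. The absolute partial correlation matrix then contains the block $[b\,2^{-d/2}|v_i'\varepsilon|]$. For uniform $\varepsilon$, the variable $v_i'\varepsilon$ has second moment 1 and fourth moment at most 3. By Hölder's inequality its mean absolute value is at least $1/\sqrt3$. Testing the block on constant vectors shows that its norm is at least $b\sqrt{d/3}$. □

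These are worst-case comparisons. On a particular field an earlier test may still do better than (3).

## 4 Estimation of Walk-Summable Vector GMRFs

The Gauss-Jacobi and embedded-trees iterations of [Joh02, Section 4], and the non-stationary iterations of [CJW08], sum over growing sets of walks. Criterion (3) controls every scheme of this kind for vector states. Assume that the field is normalized, so that $J=I-R$ and the mean is $\mu=J^{-1}h$.

**Proposition 7** *Suppose $\theta=14\sqrt\Gamma\,\nu(R)<1$. Let $\mathcal V$ be any set of walks starting at $s$ which includes all those of length at most $K$. Then*

$$\Big\|\mu_s-\sum_{w\in\mathcal V}R(w)h_{\operatorname{end}(w)}\Big\|\le C\,\theta^K\|h\|,$$

*where $C$ does not depend on $h$, $K$ or $\mathcal V$.*

*Proof.* Assume $R\ne0$. The proof of Proposition 2(ii) gives $\omega<\theta$, so $a_l=O(\theta^l)$. Hence the expansion of $\mu=\sum_lR^lh$ into walks converges absolutely. The omitted walks contribute at most $\|h\|\sum_{l>K}a_l$. □

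For example, the $K$-th single-tree estimate includes every walk that uses at most $K$ cut edges, so the proposition applies to it.

The order of the threshold cannot be improved for arbitrary sets of walks. In a field which is not walk-summable, some entry of some site-to-site walk-sum is not absolutely convergent, and so diverges in some ordering. Proposition 2(iii) supplies such a regular field with $\nu=1/(c\sqrt\Gamma)$ whenever this number is below one.

## 5 Conclusion

For vector states, walk-summability implies pairwise normalizability. The converse holds with a margin whose order is $\sqrt\Gamma$ on every format. Consequently, the program (1) determines the walk radius within a constant factor on a class of formats if and only if $\Gamma$ is bounded on that class.

Two questions remain. The constants $14$ and $\kappa/12$ are not optimized, and the exact worst ratio $\omega/\nu$ on a general format is not determined here. Also, a particular iteration sums the walks in one order and may converge beyond the threshold. It would be useful to find the parameter that replaces $\Gamma$ for a prescribed order.

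## References

[Bal97] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, pages 1–58. Cambridge University Press, 1997.

[BCR98] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry.* Springer, 1998.

[BL76] J. Bergh and J. Löfström. *Interpolation Spaces: An Introduction.* Springer, 1976.

[CJW08] V. Chandrasekaran, J.K. Johnson, and A.S. Willsky. Estimation in Gaussian graphical models using tractable subgraphs: a walk-sum analysis. *IEEE Transactions on Signal Processing*, 56:1916–1930, 2008.

[Joh02] J.K. Johnson. Walk-summable Gauss-Markov random fields. Technical note, MIT, 2002. Corrected 2005.

[Kas77] B.S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Mathematics of the USSR-Izvestiya*, 11:317–333, 1977.

[Koz90] V.S. Kozyakin. Algebraic unsolvability of problem of absolute stability of desynchronized systems. *Automation and Remote Control*, 51:754–759, 1990.

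[KSP20] F. Kamper, S.J. Steel, and J.A. du Preez. On the convergence of Gaussian belief propagation with nodes of arbitrary size. *Journal of Machine Learning Research*, 21:1–37, 2020.

[Mal08] D.M. Malioutov. *Approximate Inference in Gaussian Graphical Models.* PhD thesis, MIT, 2008.

[MB83] D.W. Matula and L.L. Beck. Smallest-last ordering and clustering and graph coloring algorithms. *Journal of the ACM*, 30:417–427, 1983.

[MJW06] D.M. Malioutov, J.K. Johnson, and A.S. Willsky. Walk-sums and belief propagation in Gaussian graphical models. *Journal of Machine Learning Research*, 7:2031–2064, 2006.

[Pro97] V.Yu. Protasov. The generalized joint spectral radius: a geometric approach. *Izvestiya: Mathematics*, 61:995–1030, 1997.

[RA26] K.R.R. Ranasinghe and G.T.F. de Abreu. Functional factor graphs and the functional sum-product algorithm. arXiv:2611.34460, 2026.

[RT13] N. Ruozzi and S. Tatikonda. Message-passing algorithms for quadratic minimization. *Journal of Machine Learning Research*, 14:2287–2314, 2013.

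[Sio58] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8:171–176, 1958.

[Wat26] Y. Watanabe. Gaussian belief propagation and periodic Jacobi matrices on trees: spectral curve, antibound poles, and fixed points. arXiv:2611.29381, 2026.

[ZSP19] Y. Zheng, A. Sootla, and A. Papachristodoulou. Block factor-width-two matrices and their applications to semidefinite and sum-of-squares optimization. arXiv:1909.11076, 2019.
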